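# A Short Proof of the Support Recovery Bounds for Lasso and MultiPass Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of the theorem of Jin and Rao on the probability that Lasso, with a Gaussian measurement matrix, selects no false index and has small entrywise error. Both properties follow from a single test, applied to every column: the correlation of the column with a residual that does not depend on it must stay below the regularization level. Only scalar Gaussian and chi-square tail bounds are needed. The proof covers all parameter values, assumes nothing about the nonzero magnitudes, and improves both the error radius and the probability. The support recovery bound for MultiPass Lasso follows from the same result.**

***Index Terms*—Sparse signal recovery, Lasso, MultiPass Lasso, support recovery, leave-one-out analysis**

## I. Introduction

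Let a fixed signal $\mathbf x\in\mathbb R^m$, with support $\mathcal S$ of size $k$, be observed through

$$\mathbf Y=A\mathbf x+\mathbf N,$$

where $A\in\mathbb R^{n\times m}$ has independent $\mathcal N(0,1)$ entries and $\mathbf N\sim\mathcal N(\mathbf 0,\sigma^2I)$ is independent of $A$. For $\lambda>0$, the Lasso estimate $\mathbf X_{\rm Lasso}$ [1] minimizes

$$F(\tilde{\mathbf x})=\frac1{2n}\|\mathbf Y-A\tilde{\mathbf x}\|_2^2+\lambda\|\tilde{\mathbf x}\|_1.\tag{1}$$

Jin and Rao [2, Theorem 1] give an explicit lower bound on the probability that $\mathbf X_{\rm Lasso}$ is supported in $\mathcal S$ and is entrywise close to $\mathbf x$. On this theorem they build a recovery guarantee for their MultiPass Lasso (MPL) algorithm.

Their proof is a sketch that adapts the primal-dual witness analysis of Wainwright [3]. That analysis treats false indices, shrinkage error and noise error separately. It relies on spectral norm bounds for Gaussian matrices, and on a further concentration argument for the entries of an inverse Wishart matrix applied to a fixed sign vector.

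Several other works are closely related. Dossal, Chabanol, Peyré and Fadili [4] obtain explicit constants, but without a lower bound on the nonzero magnitudes their error estimate is in $\ell_2$. Both [4] and Candès and Recht [5] control a dual vector through the chi-square law of an inverse Wishart quadratic form. Javanmard and Montanari [6] remove the influence of one column by fixing its coefficient at the true value. They work with the full Lasso, and use restricted eigenvalues and a bound on the number of selected indices. Bellec and Zhang [7] derive an $\ell_\infty$ bound by Gaussian interpolation.

We borrow the restriction to the true support from [3], the chi-square law from [4], [5], and the fixing of one coefficient from [6]. Our contributions are as follows. First, we show that these ideas together reduce both conclusions of the theorem to one test on the columns of $A$. Second, we bound the probability of failing this test without any singular value estimate, which proves a stronger form of the theorem. Third, we obtain the MPL bound by applying that result, unchanged, to each pass.

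Section II proves the bound for Lasso, Section III treats MPL, and Section IV concludes. The appendices contain the scalar tail bounds and the derivation for MPL.

*Notations.* We write $[m]=\{1,\dots,m\}$. The $j$th column of $A$ is $\mathbf A_j$, and $A_{\mathcal T}$ consists of the columns indexed by $\mathcal T$. The projection onto the orthogonal complement of their span is $P^\perp_{\mathcal T}$. The length of a standard Gaussian vector in $\mathbb R^d$ is denoted by $\chi_d$. Logarithms are natural.

## II. The Probability Lower Bound for Lasso

### A. Motivation of the Proof

Suppose we minimize (1) using only the columns in $\mathcal S$. A column outside $\mathcal S$ is independent of the resulting residual, so their correlation is conditionally Gaussian. This is how false indices are excluded in [3].

A column in $\mathcal S$ can be put in the same position. If its coefficient is held at the true value, the column cancels from $\mathbf Y-A\tilde{\mathbf x}$ and is again independent of the residual. We show that a small correlation then keeps the coefficient near its true value when it is released.

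### B. Statement of the Bounds

For $\eta\in(0,\frac12)$ and $\lambda>0$, put

$$g=\Big(1+\max\big(\eta,8\sqrt{k/n}\big)\Big)\Big(\frac kn+\frac{\sigma^2(n-k)}{\lambda^2n^2}\Big).$$

**Theorem 1** (Jin and Rao [2])**.** *The probability that $\operatorname{supp}(\mathbf X_{\rm Lasso})\subseteq\mathcal S$ and*

$$\|\mathbf X_{\rm Lasso}-\mathbf x\|_\infty\le\lambda\Big(8\sqrt{k/n}+\sqrt{128k\log(m-k)/n}+\sqrt{18}+1\Big)$$

*is at least $1-\Delta(\lambda)$, where*

$$\begin{aligned}\Delta(\lambda)={}&2(m-k)e^{-1/(2g)}+2e^{-3(n-k)\eta^2/16}+4e^{-k/2}\\&+\frac{2k}{m-k}+2ke^{-n\lambda^2/\sigma^2}+2e^{-n/2}.\end{aligned}\tag{2}$$

We prove the following stronger statement. Theorem 1 needs only $\omega=\sqrt{k/n}$; larger values serve for MPL.

**Theorem 2.** *Let $1\le k\le n/9$ and $\sqrt{k/n}\le\omega\le3/5$. Put*

$$\kappa=1+8\omega,\qquad G=\kappa\Big(\frac kn+\frac{\sigma^2(n-k)}{\lambda^2n^2}\Big).$$

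*With probability at least $1-me^{-1/(2G)}-2e^{-n\omega^2/2}$, the minimizer of (1) is unique, is supported in $\mathcal S$, and satisfies $\|\mathbf X_{\rm Lasso}-\mathbf x\|_\infty\le2\kappa\lambda$. The case $m=k$ is allowed.*

*Proof of Theorem 1 from Theorem 2:* We may assume $\Delta(\lambda)<1$. The second, third and fourth terms of (2) then give $n>k$, $k\ge1$ and $m>3k$. Also $n\ge9k$, since otherwise $g>1/3$ and the first term exceeds $6e^{-3/2}>1$.

Take $\omega=\sqrt{k/n}$. Since $G\le g$ and $m\le2(m-k)$, the failure probability in Theorem 2 is at most $\Delta(\lambda)$. Since $\kappa\le11/3<\sqrt{18}$, we have $2\kappa<8\sqrt{k/n}+\sqrt{18}+1$. ∎

### C. The Leave-One-Out Test

Almost surely $A_{\mathcal S}$ has full column rank. Let $M=(A_{\mathcal S}^{\mathsf T}A_{\mathcal S})^{-1}$, indexed by $\mathcal S$. By strict convexity, the following minimizers are unique:

- $\hat{\mathbf X}$ minimizes $F$ over the vectors supported in $\mathcal S$. Its residual is $\mathbf R=\mathbf Y-A\hat{\mathbf X}$.
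- For $j\in[m]$, $\mathbf X^{[j]}$ minimizes $F$ over the vectors supported in $\mathcal S$ whose $j$th entry is $x_j$. Its residual is $\mathbf R_j=\mathbf Y-A\mathbf X^{[j]}$.

For $j\notin\mathcal S$ the two problems coincide, so $\mathbf R_j=\mathbf R$. For any $j$, a vector admissible in the second problem satisfies

$$\mathbf Y-A\tilde{\mathbf x}=\mathbf N-A_{\mathcal T}(\tilde{\mathbf x}-\mathbf x)_{\mathcal T},\qquad\mathcal T=\mathcal S\setminus\{j\}.\tag{3}$$

Thus $\mathbf R_j$ is a function of $(A_{\mathcal T},\mathbf N)$, and is *independent of $\mathbf A_j$*.

The optimality conditions say that $\mathbf A_i^{\mathsf T}\mathbf R/(n\lambda)$ is a subgradient of $|\cdot|$ at $\hat X_i$ for $i\in\mathcal S$. Likewise, $\mathbf A_i^{\mathsf T}\mathbf R_j/(n\lambda)$ is a subgradient at $X^{[j]}_i$ for $i\in\mathcal T$. All these numbers lie in $[-1,1]$.

**Lemma 1.** *Suppose that*

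$$|\mathbf A_j^{\mathsf T}\mathbf R_j|<n\lambda\quad\text{for every }j\in[m].\tag{4}$$

*Then $\hat{\mathbf X}$ is the unique minimizer of (1), and $|\hat X_j-x_j|\le2n\lambda M_{jj}$ for every $j\in\mathcal S$.*

*Proof:* Put $\mathbf z=A^{\mathsf T}\mathbf R/(n\lambda)$. Expanding the square and using optimality on $\mathcal S$ gives, for any $\mathbf d$,

$$F(\hat{\mathbf X}+\mathbf d)-F(\hat{\mathbf X})\ge\frac{\|A\mathbf d\|_2^2}{2n}+\lambda\sum_{j\notin\mathcal S}(1-|z_j|)|d_j|.$$

By (4) and the full rank of $A_{\mathcal S}$, this is positive unless $\mathbf d=\mathbf 0$.

Now fix $j\in\mathcal S$ and take $\mathbf d=\hat{\mathbf X}-\mathbf X^{[j]}$. Then $d_j=\hat X_j-x_j$ and $A\mathbf d=\mathbf R_j-\mathbf R$, so

$$\frac{d_j^2}{M_{jj}}\le\|A\mathbf d\|_2^2=\sum_{i\in\mathcal S}d_i\,\mathbf A_i^{\mathsf T}(\mathbf R_j-\mathbf R)\le2n\lambda|d_j|.$$

The first inequality is Cauchy–Schwarz, since $\|A\mathbf d\|_2^2=\mathbf d_{\mathcal S}^{\mathsf T}M^{-1}\mathbf d_{\mathcal S}$. For the last, the terms with $i\ne j$ are nonpositive because subgradients of $|\cdot|$ are monotone. The term $i=j$ is bounded using (4) and $|\mathbf A_j^{\mathsf T}\mathbf R|\le n\lambda$. ∎

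### D. Proof of Theorem 2

We use three scalar bounds, valid for $t\ge0$ and $Z\sim\mathcal N(0,1)$ (see Appendix A):

$$\mathsf P(|Z|\ge t)\le e^{-t^2/2},\quad\mathsf P(\chi_d\ge\sqrt d+t)\le e^{-t^2/2},\quad\mathsf P(\chi_d\le\sqrt d-t)\le e^{-t^2}.\tag{5}$$

Let $\mathcal W\subset\mathbb R^{\mathcal S}$ consist of the coordinate vectors and the vectors with all entries $\pm1$. Define

$$\mathcal B=\Big\{\mathbf w^{\mathsf T}M\mathbf w\le\frac\kappa n\|\mathbf w\|_2^2\ \text{ for all }\mathbf w\in\mathcal W\Big\}\cap\Big\{\|\mathbf N\|_2^2\le\kappa\sigma^2(n-k)\Big\}.$$

On $\mathcal B$ we have $M_{jj}\le\kappa/n$. By Lemma 1, the conclusion of the theorem holds whenever $\mathcal B$ and (4) both hold.

*Step 1: On $\mathcal B$, every residual is short.* Fix $j\in[m]$ and let $\mathcal T=\mathcal S\setminus\{j\}$. Extend $A_{\mathcal T}^{\mathsf T}\mathbf R_j/(n\lambda)$ by zero to a vector $\mathbf z\in[-1,1]^{\mathcal S}$.

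The vectors $\mathbf R_j$ and $n\lambda A_{\mathcal S}M\mathbf z$ have the same inner products with the columns of $A_{\mathcal T}$, hence the same projection onto their span. By (3), $\mathbf R_j$ and $\mathbf N$ have the same projection onto its orthogonal complement. Therefore, on $\mathcal B$,

$$\|\mathbf R_j\|_2^2\le n^2\lambda^2\,\mathbf z^{\mathsf T}M\mathbf z+\|\mathbf N\|_2^2\le n^2\lambda^2G.$$

The last inequality holds because the convex function $\mathbf z^{\mathsf T}M\mathbf z$ attains its maximum over the cube at a vertex, where it is at most $\kappa k/n$.

*Step 2: The test rarely fails on $\mathcal B$.* Given $\mathbf R_j$, the variable $\mathbf A_j^{\mathsf T}\mathbf R_j$ is $\mathcal N(0,\|\mathbf R_j\|_2^2)$. Step 1 and (5) give

$$\mathsf P\big(\mathcal B,\ (4)\text{ fails}\big)\le\sum_{j=1}^m\mathsf P\big(\|\mathbf R_j\|_2^2\le n^2\lambda^2G,\ |\mathbf A_j^{\mathsf T}\mathbf R_j|\ge n\lambda\big)\le me^{-1/(2G)}.$$

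*Step 3: The event $\mathcal B$ is likely.* By the Schur complement formula, $1/M_{jj}=\|P^\perp_{\mathcal S\setminus\{j\}}\mathbf A_j\|_2^2$, which is distributed as $\chi^2_{n-k+1}$. The law of $A_{\mathcal S}$ is invariant under orthogonal transformations of $\mathbb R^{\mathcal S}$. Hence $\|\mathbf w\|_2^2/(\mathbf w^{\mathsf T}M\mathbf w)$ has this same distribution for every fixed $\mathbf w\ne\mathbf 0$. Up to sign, $\mathcal W$ has at most $k+2^{k-1}\le2^k$ elements, so

$$\mathsf P(\mathcal B^c)\le2^k\,\mathsf P\big(\chi_{n-k+1}<\sqrt{n/\kappa}\big)+\mathsf P\big(\chi_n>\sqrt{\kappa(n-k)}\big).\tag{6}$$

It remains to check the constants. With $u=\sqrt{k/n}$, we have

$$\sqrt{1-u^2}-\sqrt{0.7u^2+\omega^2/2}-(1+8\omega)^{-1/2}\ge0.$$

Indeed, the left side is concave on the quadrilateral $0\le u\le\frac13$, $u\le\omega\le\frac35$. It vanishes at the corner $(0,0)$, and exceeds $0.16$, $0.05$ and $0.01$ at the corners $(0,\frac35)$, $(\frac13,\frac13)$ and $(\frac13,\frac35)$, respectively. Thus (5) applies with $t^2=0.7k+n\omega^2/2$. Since $2<e^{0.7}$, the first term of (6) is at most $e^{-n\omega^2/2}$.

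Finally, $\kappa(1-u^2)\ge(1+8\omega)(1-\omega^2)\ge(1+\omega)^2$, because $\omega\le3/4$. By (5) with $t=\omega\sqrt n$, the second term of (6) is also at most $e^{-n\omega^2/2}$. Adding Step 2 completes the proof. ∎

### E. Observations on the Proof

*1) Small Nonzero Entries:* When Lasso sets a nonzero entry of $\mathbf x$ to zero, the subgradient on $\mathcal S$ depends on $A_{\mathcal S}$. An estimate of $M\mathbf z$ for a fixed sign vector $\mathbf z$ then does not apply directly. This is the situation intended in the first pass of MPL. Lemma 1 covers it at no extra cost, since it uses only the boundedness and monotonicity of subgradients.

*2) Terms That Disappear:* The radius in Theorem 1 does not need the term $\sqrt{128k\log(m-k)/n}$. For $n\ge9k$ and $m\ge2k$, the parameter $\eta$ and four of the six terms in (2) can also be dropped.

## III. Analysis of MPL

MPL [2] maintains a set $\mathcal V$ of selected indices, initially empty. A pass solves (1) with $(A,\mathbf Y)$ replaced by $(P^\perp_{\mathcal V}A,P^\perp_{\mathcal V}\mathbf Y)$, and adds the support of the solution to $\mathcal V$. If now $\|P^\perp_{\mathcal V}\mathbf Y\|_2^2\le n\delta$, where $\delta>\sigma^2$ is fixed, the algorithm stops. Its output $\mathbf X_{\rm MPL}$ is the least squares fit on $\mathcal V$.

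In the setting of [2, Section II-D], the signal equals $x_{\rm high}$ on a set $\mathcal S_h$ of size $k_h\ge1$. It equals $x_{\rm low}\in(0,x_{\rm high}]$ on the other $k_l=k-k_h$ indices of $\mathcal S$. Pass $p\in\{1,2\}$ uses the regularization parameter $\min(\lambda_p,\frac1n\|A^{\mathsf T}P^\perp_{\mathcal V}\mathbf Y\|_\infty)-\rho$, where $0<\rho<\min(\lambda_1,\lambda_2)$ and

$$\lambda_1=\frac{x_{\rm high}}{8\sqrt{k/n}+\sqrt{128k\log(m-k)/n}+\sqrt{18}+1},$$

$$\lambda_2=\frac{x_{\rm low}}{\frac n{n-k}\big(8(\frac{k_l}{n-k_h})^{1/4}+\sqrt{128}+1\big)+\sqrt{18}}.$$

Put $\omega_0=\sqrt{k/n}$, and $\omega_v=(\frac{k-v}{n-v})^{1/4}$ for $k_h\le v<k$. Define $s_v=(k-v)x_{\rm low}^2+\sigma^2$ and

$$G_v(\lambda)=(1+8\omega_v)\Big(\frac{k-v}{n-v}+\frac{\sigma^2(n-k)}{\lambda^2n^2}\Big),$$

$$\varepsilon_v(\lambda)=(m+k)e^{-1/(2G_v(\lambda))}+4e^{-(n-v)\omega_v^2/2}.$$

**Theorem 3.** *If $n\ge9k$, then*

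$$\begin{aligned}\mathsf P(\operatorname{supp}(\mathbf X_{\rm MPL})\ne\mathcal S)\le{}&\varepsilon_0(\lambda_1-\rho)+\mathsf P(\sigma^2\chi_n^2>n\delta)\\&+\sum_{v=k_h}^{k-1}\binom{k_l}{k-v}\Big[\varepsilon_v(\lambda_2-\rho)+\mathsf P(s_v\chi^2_{n-v}\le n\delta)\Big].\end{aligned}\tag{7}$$

The proof is in Appendix B.

*Remark 1.* Theorem 3 implies the bound of [2, Appendix B]. The failure bound there is a sum of nonnegative terms that includes $\Delta(\lambda_1-\rho)$. As in Section II-B, it is vacuous unless $n\ge9k$ and $m>3k$. In that case $m+k\le2(m-k)$, and we compare term by term:

- $\varepsilon_0(\lambda_1-\rho)\le\Delta(\lambda_1-\rho)$.
- $\varepsilon_v(\lambda_2-\rho)\le2(m-k)e^{-1/(2g_1)}+4e^{-\sqrt{(n-v)(k-v)}/2}$, where $g_1$ is $G_v(\lambda_2-\rho)$ with $8\omega_v$ replaced by $\max(\eta,8\omega_v)$. These are two of the six terms of [2, (14)].
- The expressions [2, (8), (12)] are the Chernoff bounds for the two chi-square probabilities in (7).
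- The terms [2, (9), (13)] are not needed.

*Remark 2.* As a lower tail bound, [2, (12)] presupposes $n\delta\le(n-v)s_v$, a condition left implicit there. The bound (7) holds without it.

## IV. Conclusion

Holding one coefficient at its true value lets the columns inside the support be tested in the same way as those outside it. This reduces the theorem of Jin and Rao to a short deterministic lemma and scalar tail bounds. The resulting statement is stronger, and it covers both passes in their analysis of MPL.

## Appendix A: Scalar Tail Bounds

The bounds (5) are standard. The first follows by integrating $e^{-(t+s)^2/2}\le e^{-t^2/2}e^{-s^2/2}$ over $s\ge0$.

For the others, apply Markov's inequality to $e^{\theta\chi_d^2}$, whose mean is $(1-2\theta)^{-d/2}$, with $\theta=(1-y^{-2})/2$. This gives the Chernoff bound

$$\exp\Big(-\frac d2\,(y^2-1-2\log y)\Big)$$

for $\mathsf P(\chi_d\ge y\sqrt d)$ when $y\ge1$, and for $\mathsf P(\chi_d\le y\sqrt d)$ when $0<y\le1$. The quantity $y^2-1-2\log y$ is at least $s^2$ at $y=1+s$, since $\log(1+s)\le s$. It is at least $2s^2$ at $y=1-s$, since $-\log(1-s)\ge s+s^2/2$. Take $s=t/\sqrt d$. The lower tail bound is trivial when $t\ge\sqrt d$.

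## Appendix B: Derivation of the Bound for MPL

*1) A Single Pass:* Fix a deterministic set $\mathcal V$ of size $v$. Either let $\mathcal V=\emptyset$ and $p=1$, or let $\mathcal S_h\subseteq\mathcal V\subsetneq\mathcal S$ and $p=2$.

As in [2], condition on $A_{\mathcal V}$ and write $P_{\mathcal V}^\perp=U^{\mathsf T}U$, where $U$ has $n-v$ orthonormal rows. Then

$$U\mathbf Y=UA_{\mathcal V^c}\mathbf x_{\mathcal V^c}+U\mathbf N$$

is the model of Section I with dimensions $(n-v,m-v,k-v)$. A pass from $\mathcal V$ with parameter $\lambda$ is the Lasso for this model with parameter $n\lambda/(n-v)$. The coordinates in $\mathcal V$ appear only in the penalty, so they vanish.

Since $\frac{k-v}{n-v}\le\frac19$ and $\omega_v\le3^{-1/2}<\frac35$, Theorem 2 applies with $\omega=\omega_v$ and $G=G_v(\lambda)$. Its error radius is $2(1+8\omega_v)n\lambda/(n-v)$. For $\lambda\le\lambda_p$, this radius is

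- less than $x_{\rm high}$ if $p=1$, because $1+8\omega_0<\sqrt{18}$;
- less than $x_{\rm low}$ if $p=2$, because $1+8\omega_v<\sqrt{128}$, $\omega_v\le(\frac{k_l}{n-k_h})^{1/4}$ and $v<k$.

We apply Theorem 2 twice. First take $\lambda=\lambda_p$ and keep only the columns in $\mathcal S\setminus\mathcal V$. By the radius bound, the unique solution is nonzero. This forces $\|A^{\mathsf T}P^\perp_{\mathcal V}\mathbf Y\|_\infty>n\lambda_p$, so the pass uses the parameter $\lambda_p-\rho$.

Next take $\lambda=\lambda_p-\rho$ and keep all columns. The pass selects no index outside $\mathcal S$. It selects all of $\mathcal S_h$ if $p=1$, and all of $\mathcal S\setminus\mathcal V$ if $p=2$.

Since $G_v$ is nonincreasing in $\lambda$, both conclusions hold outside an event of probability at most $\varepsilon_v(\lambda_p-\rho)$.

*2) The Union Bound:* Exclude this event for every $\mathcal V$ above. Also exclude $\{\|\mathbf N\|_2^2>n\delta\}$ and, for each $\mathcal V$ with $p=2$, the event $\{\|P^\perp_{\mathcal V}\mathbf Y\|_2^2\le n\delta\}$. For such $\mathcal V$, the variable $\|P^\perp_{\mathcal V}\mathbf Y\|_2^2=\|U\mathbf Y\|_2^2$ is distributed as $s_v\chi^2_{n-v}$. There are $\binom{k_l}{k-v}$ such sets of size $v$, so the excluded probability is at most the right side of (7).

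*3) Termination:* On the remaining event, the first pass selects a set between $\mathcal S_h$ and $\mathcal S$. If this set is not $\mathcal S$, the algorithm continues and the second pass completes it. Once $\mathcal S$ is selected the algorithm stops, because $\|P_{\mathcal S}^\perp\mathbf Y\|_2^2\le\|\mathbf N\|_2^2\le n\delta$.

The output on $\mathcal S$ is $\mathbf x_{\mathcal S}+MA_{\mathcal S}^{\mathsf T}\mathbf N$. Given $A$, each entry of this vector is Gaussian with nonzero mean, and hence is almost surely nonzero. This proves Theorem 3. ∎
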